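\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Cn}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\con}{\overline{\mathrm{con}}}
\newcommand{\rs}{\gamma^{*}_{s,n}}
\newcommand{\rv}{\gamma^{*}_{v,n}}

\begin{document}

\title{Scalars versus vectors in entropy functions\\ and determinant inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chan, Guo and Yeung proved that the differential entropy functions of $n$ random vectors and those of $n$ scalar random variables have the same closure, which is a convex cone. We show that the two sets are equal before taking closures. This common set is the whole cone for $n\le 3$, and is neither closed nor convex for $n\ge 4$. Gaussian vectors, which govern determinant inequalities, behave differently: for $n\ge 6$, the closed convex cone generated by Gaussian vectors of length at most $d$ grows strictly with every $d$. For each $d$ we give explicit determinant inequalities on six blocks that hold for all real positive definite matrices with blocks of size at most $d$, and fail for size $d+1$. They come from an information inequality with exponent $2^{-d}$, and this exponent is optimal. Whether a bounded length suffices for $n=4$ or $n=5$ is left open.
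\end{abstract}

\section{Introduction}

Fix $\N=\{1,\ldots,n\}$, and let $K$ be a real positive definite matrix whose rows and columns are partitioned in the same way into $n$ blocks. For $\alpha\subseteq\N$, write $K_\alpha$ for the principal submatrix formed by the blocks in $\alpha$ and $|K_\alpha|$ for its determinant, with $|K_\emptyset|=1$. A \emph{determinant inequality} is an inequality of the form
\begin{align}\label{eq:det}
\prod_{\alpha\subseteq\N}|K_\alpha|^{c_\alpha}\ge 1 .
\end{align}
Its validity may or may not depend on the sizes of the blocks, as two examples show.
\begin{enumerate}
\item Koteljanskii's inequality
\begin{align}
|K_{\alpha\cup\beta}|\,|K_{\alpha\cap\beta}|\le |K_\alpha|\,|K_\beta|
\end{align}
holds for blocks of any size.
\item The inequality
\begin{align}\label{eq:SY}
|K_{1234}|\,|K_{23}|\,|K_{24}|\,|K_{34}|\,|K_1|^2\le
|K_{234}|\,|K_{12}|\,|K_{13}|\,|K_{14}|\,|K_2|\,|K_3|\,|K_4|
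\end{align}
holds for blocks of size one. It was conjectured by Hall and Johnson \cite{HJ} and proved by Sendov and Yuan \cite[Theorem 1.1]{SY}. It can fail when the first block has size two (Remark \ref{rem:four}).
\end{enumerate}

Determinant inequalities are linear inequalities for the entropies of Gaussian vectors \cite{CT}, and the block sizes are the lengths of the vectors. The main theorem of Chan, Guo and Yeung \cite{CGY} says that, for arbitrary densities and up to closure, lengths do not matter. We determine when the closure in that theorem can be removed (Theorem \ref{thm:exact}). We then show that for six or more Gaussian vectors, every increase of the length invalidates further determinant inequalities (Theorem \ref{thm:hier}).

\section{Entropy function framework}\label{sec:framework}

We use the geometric framework of \cite{Yeung}, in the notation of \cite{CGY}. A \emph{rank function} is a real function on the subsets of $\N$, viewed as a point of $\R^{2^n}$. The smallest closed convex cone containing a set $\mathcal S$ is written $\con(\mathcal S)$. Logarithms are natural. A conditional mutual information is a linear combination of joint entropies, so we also regard it as a linear form on rank functions.

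\begin{definition}[Entropy regions]
The set $\rv$ consists of the functions $g(\alpha)=h(X_i,i\in\alpha)$, where $X_1,\ldots,X_n$ are real random vectors of arbitrary finite lengths that have a joint density and finite joint differential entropies. The set $\rs$ is defined in the same way with all $X_i$ scalar.
\end{definition}

Let $\overline\Gamma^*_n$ be the closure of the set of entropy functions of $n$ discrete random variables. Let $\phi^n_i(\alpha)$ be $-1$ if $i\in\alpha$ and $0$ otherwise, and put
\[
\Cn_n=\con(\overline\Gamma^*_n,\phi^n_1,\ldots,\phi^n_n).
\]
Chan \cite{Chan} identified $\Cn_n$ with $\con(\rs)$. The theorem that we sharpen is the following.

\begin{thm}[{Chan, Guo and Yeung \cite[Theorem 6]{CGY}}]\label{thm:CGY}
For every $n$, $\overline{\rv}=\overline{\rs}=\Cn_n$.
\end{thm}

Jointly Gaussian vectors are always taken to have mean zero and a positive definite joint covariance matrix. If that matrix is $K/(2\pi e)$, then $h(X_i,i\in\alpha)=\frac12\log|K_\alpha|$.

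\begin{definition}[Gaussian cones]
The cone $\G_n^{(d)}$ is the smallest closed convex cone containing the entropy functions of all $n$-tuples of jointly Gaussian vectors of lengths at most $d$. The cone $\G_n^{(\infty)}$ is defined in the same way with arbitrary finite lengths.
\end{definition}

Thus \eqref{eq:det} holds for all blocks of size at most $d$ exactly when $\sum_\alpha c_\alpha g(\alpha)\ge0$ on $\G_n^{(d)}$. We have
\begin{align}\label{eq:chain}
\G_n^{(1)}\subseteq\G_n^{(2)}\subseteq\cdots\subseteq\G_n^{(\infty)}\subseteq\Cn_n .
\end{align}
The first cone is the one studied in \cite{CGY}, and the last two are the outer bounds given there. The last inclusion comes from Theorem \ref{thm:CGY}. All these cones coincide for $n\le3$ \cite[Proposition 1]{CGY}. Sun \cite{SunG} proved that the last inclusion is strict for $n\ge4$.

\section{Removing the closures}

\begin{thm}[Exact form]\label{thm:exact}
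For every $n$, $\rv=\rs$. If $n\le3$, this set equals $\Cn_n$. If $n\ge4$, it is neither closed nor convex.
\end{thm}

The first assertion needs only the classical measure-preserving correspondence between $\R^k$ and $\R$, in place of the quantisation used in \cite{CGY}. The work lies in the last assertion. We will show that a certain Gaussian entropy function cannot be scaled down by any choice of densities. The obstruction is the following estimate.

\begin{proposition}[Weak dependence]\label{prop:weak}
For every $\epsilon>0$ there is $\tau_0>0$ with the following property. Let $A,B,C,D$ be random vectors with a joint density such that
\begin{align}\label{eq:three}
I(A;B|C)=I(A;B|D)=I(C;D)=0,
\end{align}
and put $\tau=I(A;C)+I(B;C)+I(A;D)+I(B;D)$. If $\tau\le\tau_0$, then $I(A;B)\le\epsilon\tau$.
\end{proposition}

\begin{IEEEproof}
Since $I(A;B)\le I(A;C)$, we may assume $\tau>0$. Let $\psi(x)=x\log x-x+1\ge0$. If a law $P$ has density $r$ with respect to a law $P'$, their relative entropy is $\Delta=\int\psi(r)\,dP'$, and
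\begin{align}\label{eq:tails}
\int_1^\infty P(\log r>s)\,ds\le\Delta,\qquad
P(\log r<-s)\le4e^{-s}\Delta\quad(s\ge1).
\end{align}
The first bound holds because $x(\log x-1)^+\le\psi(x)$. The second holds because $P(r<e^{-s})\le e^{-s}P'(r<1/e)$ and $\psi>1/4$ on $[0,1/e]$.

For two of the vectors $X,Y$, put $r_{XY}=p_{XY}/(p_Xp_Y)$ and $Z_{XY}=\log r_{XY}(X,Y)$. Let $\Ex'$ denote expectation under the product of the marginal laws, and let $\chi(x)=\min(x^2,|x|)$. Fix $\ell\ge4$. For $0\le x\le e^{2\ell}$ we have $\psi(x)\le(x-1)^2\le e^{2\ell}\chi(x-1)$, and for larger $x$ we have $\psi(x)\le2x(\log x-\ell)$. Hence
\begin{align}\label{eq:split}
I(A;B)\le e^{2\ell}\,\Ex'\chi(r_{AB}-1)+2\,\Ex(Z_{AB}-\ell)^+ .
\end{align}

\emph{The first term.} Since $I(A;B|C)=0$,
\[
r_{AB}(a,b)-1=\int\bigl(r_{AC}(a,c)-1\bigr)\bigl(r_{BC}(b,c)-1\bigr)p_C(c)\,dc .
\]
Let $M=\tau^{-1/4}$, with $\tau$ so small that $M>e$. Write $r_{AC}-1=u_1+u_2$, where $u_1$ is the part on $\{r_{AC}\le M\}$ and $u_2$ is the part on its complement. Split $r_{BC}-1=v_1+v_2$ in the same way. Then $r_{AB}-1=f_1+f_2$, where
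\[
f_1=\int u_1v_1\,p_C\,dc,\qquad f_2=\int\bigl(u_2(v_1+v_2)+u_1v_2\bigr)p_C\,dc .
\]
On $[0,M]$ we have $(x-1)^2\le2M\psi(x)$, because $\psi''\ge1/M$ there. By the Cauchy--Schwarz inequality,
\[
\Ex'f_1^2\le\Ex'u_1^2\;\Ex'v_1^2\le4M^2I(A;C)I(B;C)\le\tau^{3/2}.
\]
For $x>M$ we have $x-1\le\psi(x)/(\log M-1)$. For fixed $c$, the averages of $|r_{AC}-1|$ under $p_A$ and of $|r_{BC}-1|$ under $p_B$ are at most $2$. Therefore
\[
\Ex'|f_2|\le2\Ex'|u_2|+2\Ex'|v_2|\le\frac{2\tau}{\log M-1}.
\]
As $\chi(x+y)\le4x^2+2|y|$, we obtain
\begin{align}\label{eq:bulk}
\Ex'\chi(r_{AB}-1)\le4\tau^{3/2}+\frac{4\tau}{\frac14\log(1/\tau)-1}.
\end{align}

\emph{The second term.} Let $\pi(s)$ be the sum of $\Pr(Z_{XY}>s)$ over the four pairs $AC$, $BC$, $AD$, $BD$. We claim that all four of these events occur together with probability at most $2\pi(s)^{4/3}$. We may assume $\pi(s)>0$.

Call a value $c$ of $C$ \emph{heavy} if $\Pr(Z_{BC}>s\mid C=c)>\pi(s)^{1/3}$, and define heavy values of $D$ likewise. By Markov's inequality and the independence of $C$ and $D$, both are heavy with probability at most $\pi(s)^{4/3}$. Since $A$ and $B$ are independent given $C$,
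\[
\Pr(Z_{AC}>s,\ Z_{BC}>s,\ C\text{ not heavy})\le\pi(s)^{1/3}\Pr(Z_{AC}>s).
\]
The same holds with $D$ in place of $C$. Adding the three bounds proves the claim.

By \eqref{eq:three}, $Z_{AC}-Z_{AB}$ is the logarithm of the density of $p_{ABC}$ with respect to $p_{A|B}\,p_{BC}$. The corresponding relative entropy is $I(A;C|B)\le I(A;C)$. So \eqref{eq:tails} gives $\Pr(Z_{AC}<Z_{AB}-s)\le4e^{-s}I(A;C)$ for $s\ge1$, and similarly for the other three pairs. Together with the claim, this yields
\[
\Pr(Z_{AB}>2s)\le4e^{-s}\tau+2\pi(s)^{4/3}\qquad(s\ge1).
\]
Also $\int_1^\infty\pi(s)\,ds\le\tau$ by \eqref{eq:tails}. As $\pi$ is nonincreasing, $\pi(s)\le\tau$ for $s\ge2$. Hence
\begin{align}\label{eq:tail}
\Ex(Z_{AB}-\ell)^+=2\int_{\ell/2}^\infty\Pr(Z_{AB}>2s)\,ds\le8e^{-\ell/2}\tau+4\tau^{4/3}.
\end{align}
Insert \eqref{eq:bulk} and \eqref{eq:tail} in \eqref{eq:split}. It remains to choose $\ell$ with $16e^{-\ell/2}\le\epsilon/2$, and then $\tau_0$ small enough.
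\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:exact}]
Interleaving binary digits maps $[0,1)^k$ to $[0,1)$. After null sets are removed, this map is a bimeasurable bijection that preserves Lebesgue measure. Matching unit cubes with unit intervals extends it to such a map $\Phi_k$ from $\R^k$ to $\R$. Given vectors $X_i$ of lengths $k_i$, put $Y_i=\Phi_{k_i}(X_i)$. The product $\Phi_\alpha$ of the maps $\Phi_{k_i}$, $i\in\alpha$, also preserves measure. So if $(X_i,i\in\alpha)$ has density $f_\alpha$, then $(Y_i,i\in\alpha)$ has density $f_\alpha\circ\Phi_\alpha^{-1}$, and the two entropies agree. Thus $\rv=\rs$.

Next let $n=3$ and $g\in\Cn_3$. The function $g$ is determined by its values on singletons, the three numbers $I(X_i;X_j)$, and the symmetric quantity $\kappa=I(X_1;X_2)-I(X_1;X_2|X_3)$. Submodularity gives $I(X_i;X_j)\ge\max(0,\kappa)$. Let $U_1,U_2,U_3$ be independent and uniform on $[0,1)$. For $t\ge0$ we use two constructions.
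\begin{itemize}
\item Let $Z$ be integer-valued, independent of the $U_i$, with entropy $t$. For a set $\beta$ of two or three indices, put $X_i=Z+U_i$ if $i\in\beta$ and $X_i=U_i$ otherwise. Pairs inside $\beta$ have mutual information $t$, and other pairs are independent. Here $\kappa=t$ if $|\beta|=3$, and $\kappa=0$ if $|\beta|=2$.
\item Put $X_1=U_1$, $X_2=U_2$ and $X_3=(U_1+U_2+e^{-t}U_3)\bmod1$. All pairs are independent and $\kappa=-t$.
\end{itemize}
Stacking independent constructions into vectors adds their entropy functions. One construction produces $\kappa$, and three with $|\beta|=2$ supply the amounts $I(X_i;X_j)-\max(0,\kappa)$. Rescaling each vector then fixes the values on singletons. So $g\in\gamma^*_{v,3}$. For $n=2$ one pair construction and rescaling suffice, and $n=1$ is trivial.

Finally let $n\ge4$. Take scalar Gaussian variables $A,B,C,D$ of unit variance, with correlation $1/16$ for $AB$, $0$ for $CD$, and $1/4$ for the other four pairs. The matrix is strictly diagonally dominant, and \eqref{eq:three} holds with $I(A;B)>0$. (It is an Ingleton-violating matrix of the kind considered in \cite{SH}.) Add $n-4$ independent Gaussian variables and let $g$ be the entropy function.

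Any variables realising $cg$, with $c>0$, would satisfy \eqref{eq:three}. Their value of $\tau$ would be proportional to $c$, while $I(A;B)/\tau$ would be a fixed positive number. By Proposition \ref{prop:weak}, $cg\notin\rs$ for all small $c>0$. But $g\in\rs$, and independent uniform variables give $0\in\rs$. So $\rs$ is not convex. Its closure is convex by Theorem \ref{thm:CGY}, so it is not closed.
\end{IEEEproof}

\begin{remark}
The discrete entropy region already fails to be closed for $n=3$ \cite{ZY}. Kaced and Romashchenko \cite{KR} showed that some conditional inequalities for four discrete variables fail on its closure. Obstructions to scaling down are also known for quantum entropy \cite{CDW}. Theorem \ref{thm:exact} shows that for densities the threshold is exactly four variables.
\end{remark}

\section{A strict hierarchy of outer bounds}

The maps $\Phi_k$ do not preserve Gaussianity. For six or more Gaussian vectors, no other device can shorten the vectors to a bounded length, even if limits and nonnegative combinations are allowed.

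\begin{thm}[Strict hierarchy]\label{thm:hier}
Let $n\ge6$. Then $\G_n^{(d)}\subsetneq\G_n^{(d+1)}$ for every $d\ge1$. Moreover, $\bigcup_{d\ge1}\G_n^{(d)}\subsetneq\G_n^{(\infty)}$.
\end{thm}

The cones are separated by an explicit inequality. Name the first six vectors $A,B,C,D,E,F$, and put
\begin{align}\label{eq:Q}
Q={}&I(A;B|C)+I(A;B|D)+I(C;D|A)+I(C;D|E)+I(C;E|B)\nonumber\\
&+I(B;E|A)+I(E;F|B)+I(E;F)+I(A;F|B)+I(C;F).
\end{align}

\begin{thm}[An inequality that detects length]\label{thm:ineq}
Let $A,\ldots,F$ be jointly Gaussian vectors, where $A$ has length at most $d$ and the others have arbitrary finite lengths. Then, with $\theta=2^{-d}$,
\begin{align}\label{eq:main}
I(A;F)\le256\,d\;Q^{\theta}\,I(B;F)^{1-\theta}+5\,d\,Q .
\end{align}
The exponent is optimal. If $2^{-d}<\theta\le1$, no constants in place of $256d$ and $5d$ make \eqref{eq:main} valid for all Gaussian vectors of lengths at most $d$.
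\end{thm}

The idea is easiest to see when $Q=0$. Let $S$, $M$ and $w$ be the normalised cross-covariances of the pairs $AB$, $AE$ and $BF$. The first six terms of $Q$ force $S^\top S$ to factor through $S^\top M$. So $M^\top S$ has the same rank as $S$, and hence the same kernel. The next two terms give $M^\top Sw=0$. Therefore $Sw=0$, and the ninth term makes $A$ independent of $F$. When $Q$ is merely small, this rank argument loses one square root for each singular value of $S$. Three lemmas make this precise, and a construction then shows that the loss is real.

An invertible linear map applied to one vector changes no mutual information. We therefore assume that each vector has identity covariance, and write $R_{XY}=\Ex[XY^\top]$. The operator norm is $\|\cdot\|$ and the Frobenius norm is $\|\cdot\|_{\mathrm F}$. Note that $\|R_{XY}\|\le1$.

\begin{lemma}[Approximate factorisation]\label{lem:fact}
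For any three of the vectors,
\[
\|R_{XY}\|^2\le2I(X;Y),\qquad\|R_{XY}-R_{XZ}R_{ZY}\|^2\le2I(X;Y|Z).
\]
Moreover, $I(X;Y|Z)=0$ if $R_{XY}=R_{XZ}R_{ZY}$.
\end{lemma}

\begin{IEEEproof}
If $\rho_j$ are the singular values of $R_{XY}$, then
\begin{align}\label{eq:cc}
I(X;Y)=-\tfrac12\sum_j\log(1-\rho_j^2).
\end{align}
This gives the first bound. Given $Z$, the vectors $X$ and $Y$ have covariances $\Sigma_X,\Sigma_Y\preceq\Id$ and cross-covariance $R_{XY}-R_{XZ}R_{ZY}$. Write the latter as $\Sigma_X^{1/2}R'\Sigma_Y^{1/2}$. Its norm is at most $\|R'\|$, and $I(X;Y|Z)$ is given by \eqref{eq:cc} with the singular values of $R'$.
\end{IEEEproof}

\begin{lemma}[Approximate cancellation]\label{lem:cancel}
Let $S,M,P_1,P_2$ be matrices and $\xi$ a vector, of compatible sizes and all of norm at most $1$. Suppose that $S$ has rank at most $d$, and that
\[
\|S^\top S-P_1S^\top MP_2\|\le\delta,\qquad\|M^\top S\xi\|\le\delta .
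\]
Then $\|S\xi\|\le8(\delta/8)^{2^{-d}}$.
\end{lemma}

\begin{IEEEproof}
Write $\|S\xi\|=8\sigma$, and suppose that $\delta<8\sigma^{2^d}$. Then $0<\sigma\le1/8$. Let $s_1\ge s_2\ge\cdots$ be the singular values of $S$, continued by zeros. We prove by induction that
\begin{align}\label{eq:ind}
s_k\ge8\sigma^{2^{k-1}}\qquad(1\le k\le d+1).
\end{align}
This contradicts $s_{d+1}=0$. The case $k=1$ holds because $s_1\ge\|S\xi\|$.

Assume \eqref{eq:ind} up to some $k\le d$, and put $\epsilon=\delta+s_{k+1}$. Since $\delta<8\sigma^{2^k}$, it is enough to prove $\epsilon\ge16\sigma^{2^k}$. Suppose this fails. Then $\epsilon\le s_k^2/2$ and $\epsilon\le4\sigma$.

Let $S_k=U\Sigma V^\top$ be the singular value decomposition of $S$ truncated after $k$ terms. Thus $\Sigma=\mathrm{diag}(s_1,\ldots,s_k)$ and $\|S-S_k\|=s_{k+1}$. The $k\times k$ matrix $H=U^\top MP_2V$ has norm at most $1$. The first hypothesis gives $\|S^\top S-P_1S_k^\top MP_2\|\le\epsilon$. Multiplying by $V^\top$ on the left and $V$ on the right, we get
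\[
\|\Sigma^2-(V^\top P_1V)\,\Sigma H\|\le\epsilon .
\]
By Weyl's inequality, the $i$th singular value of $(V^\top P_1V)\Sigma H$ is at least $s_i^2-\epsilon\ge s_i^2/2$. Taking determinants and using the induction hypothesis,
\[
|\det H|\ge2^{-k}s_1\cdots s_k\ge4^k\sigma^{2^k-1}.
\]
On the other hand, the vector $p=\Sigma V^\top\xi$ satisfies $Up=S_k\xi$. Hence
\[
\|p\|\ge8\sigma-s_{k+1}\ge4\sigma,\qquad\|H^\top p\|\le\|M^\top S_k\xi\|\le\epsilon .
\]
So the least singular value of $H$ is at most $\epsilon/(4\sigma)$, and the same bound holds for $|\det H|$. The two bounds give $\epsilon\ge4^{k+1}\sigma^{2^k}\ge16\sigma^{2^k}$, a contradiction.
\end{IEEEproof}

Mutual information is unbounded as a correlation approaches $1$. The next lemma uses the last term of $Q$ to control this case.

\begin{lemma}[Large correlations]\label{lem:large}
If $A$ has length at most $d$, then $I(A;F)\le d\,(\|R_{AF}\|^2+Q)$.
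\end{lemma}

\begin{IEEEproof}
Let $\rho=\|R_{AF}\|$ and $\mu=-\frac12\log(1-\rho^2)$. By \eqref{eq:cc}, $I(A;F)\le d\mu$, and some scalar linear function $W$ of $A$ has unit variance and $I(W;F)=\mu$. Put $q=I(A;F|B)+I(A;B|C)$. The chain rule gives
\[
\mu\le I(W;B)+I(A;F|B)\le I(W;C)+q .
\]
Regard scalar variables as vectors in $L^2$. Let $W_C$ and $W_F$ be unit-variance linear functions of $C$ and of $F$ that make the least angles with $W$. The sines of these angles are $e^{-I(W;C)}$ and $e^{-\mu}$. The sine of the angle between two lines is the norm of the difference of their orthogonal projections, so it satisfies the triangle inequality. Therefore
\[
e^{-I(C;F)}\le e^{-I(W_C;W_F)}=\sin\angle(W_C,W_F)\le2e^{q-\mu}.
\]
It follows that $\mu\le\log2+Q$.\footnote{For scalar variables, this also follows from the bound $4$ on the Ingleton ratio, due to Hall and Johnson \cite{HJ}.} The function $1-e^{-2x}$ is increasing and concave, vanishes at $0$, and exceeds $\log 2$ at $x=\log2$. So $\min(\mu,\log2)\le1-e^{-2\mu}=\rho^2$, and $\mu\le\rho^2+Q$.
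\end{IEEEproof}

\begin{proposition}[Extremal family]\label{prop:family}
Let $\lambda=1/100$. For every $d\ge1$ and $0<t\le1$ there are jointly Gaussian vectors $A,\ldots,E$ of length $d$ and $F$ of length $1$ such that
\begin{align}\label{eq:family}
I(A;F)\ge\lambda^{22}t^2/8,\qquad I(B;F)\le1,\qquad Q\le\lambda^{12d}\,t^{2^{d+1}} .
\end{align}
Their joint covariance matrix $R$ has identity diagonal blocks and satisfies $\|R-\Id\|_{\mathrm F}<1/4$.
\end{proposition}

\begin{IEEEproof}
For $k\ge1$ put $s_k=\lambda^{5k+5}t^{2^{k-1}}$. This sequence decreases, and $s_k^2=\lambda^{5k}s_{k+1}$. Let $T$ be the $d\times d$ matrix with ones in the positions $(k,k+1)$ and zeros elsewhere. Define
\begin{align*}
S&=\mathrm{diag}(s_1,\ldots,s_d),&\Lambda&=\mathrm{diag}(\lambda,\ldots,\lambda^d),\\
L&=\Lambda^{-1}(\Id-2T),&w&=\lambda\,(2^{-1},\ldots,2^{-d})^\top .
\end{align*}
We give $R$ identity diagonal blocks and set $R_{YX}=R_{XY}^\top$. Nine of the fifteen blocks above the diagonal are
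\begin{align}\label{eq:free}
R_{AC}&=SL^\top,&R_{BC}&=L^{-1},&R_{AD}&=S\Lambda^{-1},&R_{BD}&=R_{DE}=\Lambda,\nonumber\\
R_{AE}&=S^{-1}L^\top LS^2\Lambda^{-2},&R_{BF}&=w,&R_{CF}&=0,&R_{DF}&=0 .
\end{align}
The other six are defined as products:
\begin{align}\label{eq:prod}
R_{AB}&=R_{AC}R_{CB}=S,&R_{CD}&=R_{CA}R_{AD}=LS^2\Lambda^{-1},\nonumber\\
R_{BE}&=R_{BA}R_{AE}=L^\top LS^2\Lambda^{-2},&R_{CE}&=R_{CB}R_{BE}=LS^2\Lambda^{-2},\nonumber\\
R_{AF}&=R_{AB}R_{BF}=Sw,&R_{EF}&=R_{EB}R_{BF}=\Lambda^{-2}S^2L^\top Lw .
\end{align}

Each block in \eqref{eq:free} has Frobenius norm at most $4\lambda$. This is clear for $S\Lambda^{-1}$, $\Lambda$ and $w$. The remaining three are checked as follows.
\begin{itemize}
\item Column $k$ of $L$ has norm at most $2\lambda^{-k}$. So row $k$ of $SL^\top$ has norm at most $2\lambda^{-k}s_k\le\lambda^k$.
\item The $(j,k)$ entry of $L^{-1}$ is $2^{k-j}\lambda^k$ for $j\le k$ and zero otherwise. So $\|L^{-1}\|_{\mathrm F}^2\le\frac13\sum_{k\ge1}(4\lambda^2)^k\le2\lambda^2$.
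\item The matrix $L^\top L$ is tridiagonal, and the entries in its column $k$ have absolute value at most $2\lambda^{-2k}$. So column $k$ of $R_{AE}$ has at most three nonzero entries, each of absolute value at most $2\lambda^{-4k}s_k^2/s_{k+1}=2\lambda^k$. Hence $\|R_{AE}\|_{\mathrm F}^2\le12\lambda^2/(1-\lambda^2)\le16\lambda^2$.
\end{itemize}
The products \eqref{eq:prod} then satisfy the same bound. Thus $\|R-\Id\|_{\mathrm F}\le4\sqrt{30}\,\lambda<1/4$, and $R$ is positive definite.

Besides the six factorisations in \eqref{eq:prod}, we have $R_{AB}=R_{AD}R_{DB}$, $R_{CD}=R_{CE}R_{ED}$ and $R_{CF}=0$. So nine of the ten terms in \eqref{eq:Q} vanish, and $Q=I(E;F)$.

Let $\mathbf e_d$ be the last coordinate vector. Since $w_k=2w_{k+1}$ for $k<d$, we have $Lw=\lambda^{-d}w_d\mathbf e_d$. Also $L^\top\mathbf e_d=\lambda^{-d}\mathbf e_d$. Therefore
\[
\|R_{EF}\|=\lambda^{-4d}s_d^2\,w_d\le\lambda^{6d}t^{2^d},\qquad\|R_{AF}\|\ge s_1w_1=\lambda^{11}t/2 .
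\]
As $F$ is scalar and $\|R_{XF}\|\le4\lambda$, formula \eqref{eq:cc} gives $\frac12\|R_{XF}\|^2\le I(X;F)\le\|R_{XF}\|^2$ for $X=A,B,E$. This proves \eqref{eq:family}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:ineq}]
Put $\eta=\sqrt{2Q}$, and write $\approx$ between matrices whose difference has norm at most $\eta$. Apply Lemma \ref{lem:fact} to the first six terms of $Q$, in order:
\begin{align*}
R_{BA}R_{AB}&\approx R_{BC}R_{CA}R_{AB}\approx R_{BC}R_{CA}R_{AD}R_{DB}\approx R_{BC}R_{CD}R_{DB}\\
&\approx R_{BC}R_{CE}R_{ED}R_{DB}\approx R_{BC}R_{CB}R_{BE}R_{ED}R_{DB}\\
&\approx(R_{BC}R_{CB})\,R_{BA}R_{AE}\,(R_{ED}R_{DB}).
\end{align*}
The sixth, seventh and eighth terms give
\[
R_{EA}R_{AB}R_{BF}\approx R_{EB}R_{BF}\approx R_{EF}\approx0 .
\]
Set $S=R_{AB}$, $M=R_{AE}$, $w=R_{BF}$, $P_1=R_{BC}R_{CB}$ and $P_2=R_{ED}R_{DB}$. We have shown that
\[
\|S^\top S-P_1S^\top MP_2\|\le6\eta,\qquad\|M^\top Sw\|\le3\eta .
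\]
If $w\ne0$, choose a unit vector $\zeta$ with $\|Sw\zeta\|=\|Sw\|$. Since $\|w\|\le1$, Lemma \ref{lem:cancel} applies with $\xi=w\zeta/\|w\|$ and $\delta=8\eta/\|w\|$. It gives
\[
\|Sw\|\le8\,\eta^\theta\|w\|^{1-\theta},
\]
which also holds if $w=0$. By Lemma \ref{lem:fact}, $\|w\|^2\le2I(B;F)$ and $R_{AF}\approx Sw$. Hence
\[
\|R_{AF}\|^2\le2\|Sw\|^2+2\eta^2\le256\,Q^\theta I(B;F)^{1-\theta}+4Q .
\]
Lemma \ref{lem:large} now yields \eqref{eq:main}.

For optimality, let $t\to0$ in Proposition \ref{prop:family}. If $2^{-d}<\theta\le1$, both $Q^\theta I(B;F)^{1-\theta}$ and $Q$ are $o(t^2)$, whereas $I(A;F)\ge\lambda^{22}t^2/8$.
\end{IEEEproof}

To turn \eqref{eq:main} into determinant inequalities, label the six blocks of $K$ by $A,\ldots,F$ and put
\[
\Delta(X;Y|Z)=\frac{|K_{XZ}|\,|K_{YZ}|}{|K_Z|\,|K_{XYZ}|},\qquad\Delta(X;Y)=\frac{|K_X|\,|K_Y|}{|K_{XY}|}.
\]
Let $\Pi$ be the product of the ten ratios that correspond to the terms of \eqref{eq:Q}.

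\begin{cor}[Determinant inequalities for each block size]\label{cor:det}
Let $d$ and $m$ be positive integers. The inequality
\begin{align}\label{eq:cor}
\Delta(A;F)^m\le\Delta(B;F)^{256d}\;\Pi^{\,261\,d\,m^{2^d}}
\end{align}
holds for every real positive definite matrix with six blocks in which block $A$ has size at most $d$. For fixed $d$ and all large $m$, it fails for some positive definite matrix with five blocks of size $d+1$ and one of size $1$.
\end{cor}

\begin{IEEEproof}
Taking logarithms turns \eqref{eq:cor} into
\begin{align}\label{eq:lin}
m\,I(A;F)\le256\,d\,I(B;F)+261\,d\,m^{2^d}Q .
\end{align}
This follows from \eqref{eq:main}, because for $\theta=2^{-d}$,
\[
m\,Q^\theta I(B;F)^{1-\theta}=\bigl(m^{2^d}Q\bigr)^\theta I(B;F)^{1-\theta}\le m^{2^d}Q+I(B;F).
\]
Now use Proposition \ref{prop:family} with length $d+1$ and $t=m^{-1/3}$. Then $m^{2^d}Q\le1$, so the right side of \eqref{eq:lin} is at most $517d$. The left side is at least $\lambda^{22}m^{1/3}/8$, which is larger when $m$ is large.
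\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:hier}]
The linear inequalities \eqref{eq:lin} hold on the generators of $\G_n^{(d)}$, and therefore on the whole cone. Extend the example in Corollary \ref{cor:det} by $n-6$ independent scalar Gaussian variables. Its entropy function lies in $\G_n^{(d+1)}$ and not in $\G_n^{(d)}$.

For the last assertion, let $R^{(d)}$ be the matrix of Proposition \ref{prop:family} with $t=1$, extended by an identity matrix of order $n-6$. The function $g_d(\alpha)=\frac12\log|R^{(d)}_\alpha|$ lies in $\G_n^{(\infty)}$. The matrix $R^{(d)}_\alpha-\Id$ has trace zero, and $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$. Hence
\[
|g_d(\alpha)|\le\tfrac12\|R^{(d)}_\alpha-\Id\|_{\mathrm F}^2\le\tfrac1{32}.
\]
So a subsequence of $(g_d)$ converges to some $g\in\G_n^{(\infty)}$. By \eqref{eq:family}, $g$ has $Q=0$ and $I(A;F)>0$. For each $d$, it violates \eqref{eq:lin} when $m$ is large. Thus $g$ lies in no $\G_n^{(d)}$.
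\end{IEEEproof}

We close the section by comparing Theorem \ref{thm:hier} with what is known from \emph{$v$-representable} functions. These are the functions $\alpha\mapsto\dim\sum_{i\in\alpha}V_i$ for subspaces $V_i$ of a finite-dimensional real vector space. They lie in $\G_n^{(\infty)}$ \cite[Theorem 7]{CGY}.

\begin{remark}[Four and five blocks]\label{rem:four}
The first inclusion in \eqref{eq:chain} is strict for all $n\ge4$, as a consequence of the theorem of Sendov and Yuan. Let $G$ have rows $(1,0)$, $(0,1)$, $(1,0)$, $(0,1)$, $(1,1)$, with the first two rows forming one block. Following the construction of \cite{CGY}, take $K=\Id+c\,GG^\top$ and let $c\to\infty$. The left side of \eqref{eq:SY} has order $c^{12}$ and the right side has order $c^{11}$. The same count shows that the $v$-representable function of a plane and three distinct lines in it lies outside $\G_4^{(1)}$. So \eqref{eq:SY} gives a negative answer to the question in \cite[Remark 1]{CGY}.
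\end{remark}

\begin{remark}[Linear rank cones]
The closest result on unbounded dimension that we know of is due to Sun \cite{SunL}. For $n\ge20$, the cone generated by $v$-representable functions is not closed and its closure is not polyhedral. In particular, subspaces of bounded dimension do not generate that closure. Theorem \ref{thm:hier} needs only six variables and separates every two consecutive lengths. Its source is also different. Ingleton's inequality \cite{Ing} can be written
\[
I(A;F)\le I(A;B|C)+I(A;F|B)+I(C;F).
\]
So every $v$-representable function satisfies $I(A;F)\le Q$, and hence \eqref{eq:lin}. For $n\ge6$, the closed convex cone generated by $\G_n^{(d)}$ together with all $v$-representable functions, of all dimensions, therefore still fails to contain $\G_n^{(d+1)}$.
\end{remark}

\section{Conclusion}

For arbitrary densities, scalars and vectors have exactly the same entropy functions. The closures in the theorem of Chan, Guo and Yeung can be dropped altogether if and only if $n\le3$.

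For Gaussian vectors and $n\ge6$, each bound $d$ on the length gives a different cone, and so a different set of determinant inequalities. The length can be read off from the optimal exponent $2^{-d}$ in a single information inequality. For $n=4$ and $n=5$, length one is not enough, and we have not determined whether some bounded length is.

\end{document}
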